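# The Optimal Block Restricted Isometry Condition for Joint Sparse Matrices of a Given Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how the rank of a block joint sparse matrix changes the restricted isometry condition needed to reconstruct it from noiseless observations. Let $X$ be block $K$-joint sparse, with block length $d$ and rank at least $r$, and put $b=K+1-\lceil r/d\rceil$. We prove that $Y=\Phi X$ determines $X$ if $\delta_{K+1}<\frac{K+1}{K+2b-1}$, and that uniqueness can fail at equality. We then give an algorithm, consisting of polynomially many convex programs, that succeeds under exactly this condition in two ranges: $r\le cKd$ for a small absolute constant $c$, and $d=1$ with $r\le (K-3)/2$. The rows of $X$ need not be in general position. When $b\ll K$, uniqueness requires $1-\delta_{K+1}$ of order at most $b/K$, and a second algorithm requires order $(b/K)^{1/2}$. We show that raising the exponent $1/2$ above $\frac{d+2}{2d+2}$ would solve the planted sparse vector problem in a regime believed to be hard.

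**INDEX TERMS** Joint sparse recovery, block restricted isometry property, multiple measurement vectors, rank awareness, Lewis weights.

## I. INTRODUCTION

Array processing, multiband sampling and multivariate regression all lead to the model

$$Y=\Phi X, \tag{1}$$

where $\Phi\in\mathbb R^{M\times Ld}$ is known and $X\in\mathbb R^{Ld\times P}$ is to be reconstructed. The rows of $X$ form $L$ consecutive blocks $X[1],\dots,X[L]$ of $d$ rows each. We call $X$ block $K$-joint sparse if at most $K$ blocks are nonzero. The block restricted isometry constant $\delta_K$ [1] is the least $\delta$ for which

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2 \tag{2}$$

holds for all vectors with at most $K$ nonzero blocks.

Shi, Wang and Luo [2] proved that the greedy BMMV algorithm [3] reconstructs every block $K$-joint sparse matrix if $\delta_{K+1}<1/\sqrt{K+1}$, and that this bound is sharp for BMMV. Their counterexample has rank one, so their bound shows no benefit from multiple measurement vectors.

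For $d=1$, that benefit is known to come from the rank. Higher rank relaxes the spark condition for uniqueness [4], [5]. The optimal restricted isometry condition is known at both extremes. At rank one it is $\delta_{K+1}<\frac{K+1}{3K-1}$, which $\ell_1$ minimization attains for $K\ge3$ [6], [7]. At rank $K$, MUSIC needs only $\delta_{K+1}<1$ [8], [5].

Less is known between these extremes. Simultaneous pursuit and mixed norm minimization gain nothing from rank in the worst case [5], which has prompted rank aware methods [5], [9]–[11]. The closest result to ours is due to Kim et al. [10], who obtain the sufficient condition

$$\delta_{K+1}<\frac{\sqrt r}{\sqrt{K+r/4}+\sqrt{r/4}}.$$

It assumes $d=1$, unit norm columns, and that any $r$ nonzero rows of $X$ are independent. The bound tends to zero when $r=o(K)$ and never exceeds $0.62$.

This leaves two questions. What is the weakest bound on $\delta_{K+1}$ under which *every* matrix of a given rank can be reconstructed? Can an efficient algorithm reach it? For $1\le r\le Kd$, put

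$$k=K+1,\qquad a=\lceil r/d\rceil-1,\qquad b=K-a.$$

We first prove that the optimal condition over all algorithms is

$$\delta_{K+1}<\frac{K+1}{K+2b-1}=\frac{K+1}{3K+1-2\lceil r/d\rceil}. \tag{3}$$

We then attain (3) efficiently when $r\le cKd$, and when $d=1$ and $r\le(K-3)/2$. For all ranks, we give an efficient algorithm under

$$\delta_{K+1}<\frac{K+1}{K+1+2\lceil\sqrt{2(K+1)b}\,\rceil}. \tag{4}$$

Finally, a reduction shows that near full rank, a gap between (3) and efficient recovery is unavoidable if the planted sparse vector problem is hard.

Here *efficient* means polynomially many linear algebra operations and convex programs of polynomial size. As is customary for $\ell_1$ minimization, these programs are taken to be solved exactly.

Section II collects three auxiliary lemmas, Section III contains the main results, and Section IV concludes.

*Notations:* We assume $L\ge K+1$, and $\Lambda$ denotes a set of exactly $K$ blocks containing the support of $X$. The matrix $V_\Gamma$ agrees with $V$ on the blocks in $\Gamma$ and is zero elsewhere. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For $\pi\in[0,1]^L$, let

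$$\|V\|_{2,1}=\sum_i\|V[i]\|_F,\qquad \|V\|_\pi=\sum_i(1-\pi_i)\|V[i]\|_F,\qquad \pi(\Gamma)=\sum_{i\in\Gamma}\pi_i.$$

Terms divided by the norm of a zero block are read as zero.

## II. SOME USEFUL LEMMAS

The first lemma is the noncommutative Khintchine inequality [12] in dual form, with the constant from [13].

*Lemma 1:* Let $M_i$ and $P_i$ be symmetric matrices, and let $\xi_i$ be independent uniform signs. Then

$$\sum_i\langle P_i,M_i\rangle\le\sqrt3\,\Big\|\sum_iP_i^2\Big\|^{1/2}\,\mathbb E\Big\|\sum_i\xi_iM_i\Big\|_*.$$

The other two lemmas are standard Gaussian estimates.

*Lemma 2:* An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. If the $g_i$ are jointly Gaussian standard variables with correlation matrix $R$, then

$$\operatorname{Var}\sum_ic_if(g_i)\le\|R\|\,\|c\|_2^2\operatorname{Var}f(g_1).$$

*Proof:* The first statement is the Gaussian Poincaré inequality. For the second, let $\hat f_j$ be the normalized Hermite coefficients of $f$. The variance equals $\sum_{j\ge1}\hat f_j^2\,c^TR^{\circ j}c$, and Schur's inequality gives $\|R^{\circ j}\|\le\|R\|$ for the entrywise powers. □

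*Lemma 3:* Fix $d$. Let $q=\lfloor D/\ln D\rfloor$ and $D\le A\le D^2$, and let $G\in\mathbb R^{Ad\times q}$ have independent standard Gaussian entries. There is $c_d>0$ such that, with probability tending to one as $D\to\infty$,

$$\|(Gx)_\Gamma\|_2^2\ge c_d(D/A)^{1+2/d}\|G\|^2\|x\|_2^2$$

for all $x$ and all sets $\Gamma$ of at least $D/4$ blocks.

*Proof:* Put $m=\lceil D/4\rceil$ and $\eta=c'(m/A)^{1/d}$, where $c'$ is a small constant. For a fixed unit vector $x$ and $|\Gamma|=m$, the chi-square lower tail gives

$$\Pr\{\|(Gx)_\Gamma\|_2\le2\eta\sqrt{md}\}\le(2\sqrt e\,\eta)^{md}.$$

For large $D$, the unit sphere has a net of radius $\frac\eta2\sqrt{m/A}$ with at most $D^{2q}\le e^{8m}$ points. There are at most $(eA/m)^m$ sets $\Gamma$. The union bound is therefore $(e^9(2\sqrt e\,c')^d)^m$, which tends to zero.

Also $\|G\|\le2\sqrt{Ad}$ with probability tending to one. Hence $\|(Gx)_\Gamma\|_2\ge\eta\sqrt{md}$ on the whole sphere, and the claim follows. □

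## III. MAIN RESULTS

For an integer $n\ge k$, we say that $\Phi$ satisfies $\mathcal C(n)$ if

$$\delta_{K+1}<\frac{k}{2n-k}.$$

Thus (3) is $\mathcal C(K+b)$, and (4) is $\mathcal C(k+\lceil\sqrt{2kb}\,\rceil)$.

Under $\mathcal C(n)$, fix $\delta>0$ with $\delta_{K+1}\le\delta<k/(2n-k)$, and define

$$E=\frac{(1+\delta)I-\Phi^T\Phi}{2\delta},\qquad\lambda=\frac{1+\delta}{2\delta}>\frac nk. \tag{5}$$

Then $EV=\lambda V$ whenever $\Phi V=0$. Applying (2) to each column gives

$$0\le\langle V,EV\rangle\le\|V\|_F^2\quad\text{for block $k$-joint sparse }V. \tag{6}$$

We begin with uniqueness.

*Lemma 4:* Under $\mathcal C(n)$, every nonzero $v\in\ker\Phi$ has more than $n$ nonzero blocks.

*Proof:* Let $v$ have $s$ nonzero blocks. Since $\lambda>1$, (6) gives $s>k$. Let $J$ be a uniformly random $k$-subset of the support, and put

$$Q=\mathbb E\langle v_J,Ev_J\rangle,\qquad Q_0=\sum_i\langle v_{\{i\}},Ev_{\{i\}}\rangle.$$

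Expanding the quadratic form gives

$$Q=\frac{k(k-1)}{s(s-1)}\lambda\|v\|_2^2+\frac{k(s-k)}{s(s-1)}Q_0.$$

The form is positive semidefinite on each $J$, so the Cauchy–Schwarz inequality gives $Q\le(k^2/s)Q_0$. Eliminating $Q_0$ yields $\lambda\|v\|_2^2\le(s/k)^2Q$. By (6), $Q\le(k/s)\|v\|_2^2$. Hence $s\ge\lambda k>n$. □

*Theorem 1:* Suppose (3) holds, and let $X$ be block $K$-joint sparse with rank at least $r$. Then $X$ is the only block $K$-joint sparse solution of (1).

*Proof:* We adapt the rank argument of [4] to blocks. Suppose $X'\ne X$ is another solution, supported in a $K$-set $\Lambda'$. Put $H=X-X'$ and $t=|\Lambda\cap\Lambda'|$. The range of $H$ lies in $\ker\Phi$ and is supported on $2K-t$ blocks. If $t\ge a$, this contradicts Lemma 4 with $n=2K-a$.

Let $t<a$. For $z\in\ker H$, the vector $Xz$ is supported in $\Lambda\cap\Lambda'$. Therefore

$$\operatorname{rank}H\ge r-td>(a-t)d.$$

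Some nonzero vector in the range of $H$ then vanishes on $a-t$ blocks of $\Lambda\cup\Lambda'$. It has at most $2K-a$ nonzero blocks, again contradicting Lemma 4. □

No algorithm can work under a weaker bound.

*Theorem 2:* For all $d,K\ge1$ and $1\le r\le Kd$, there are a matrix $\Phi$ with $\delta_{K+1}=\frac{K+1}{K+2b-1}$ and distinct block $K$-joint sparse matrices $X,X'$ of rank $r$ such that $\Phi X=\Phi X'$.

*Proof:* Take $L=n=a+2b$ and $\delta=k/(2n-k)$, and choose $\Phi$ with

$$\Phi^T\Phi=(1+\delta)\Big(I_n-\frac1n\mathbf 1_n\mathbf 1_n^T\Big)\otimes I_d.$$

On any $k$ blocks, the eigenvalues are $1+\delta$ and $(1+\delta)(1-k/n)=1-\delta$. Thus $\delta_{K+1}=\delta$. Let $F$ consist of the first $r-ad$ columns of $I_d$, and put

$$X=\begin{bmatrix}I_{ad}&\mathbf 1_a\otimes F\\0&\mathbf 1_b\otimes F\\0&0\end{bmatrix},\qquad X'=\begin{bmatrix}I_{ad}&0\\0&0\\0&-\mathbf 1_b\otimes F\end{bmatrix}.$$

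Both have rank $r$ and $K$ nonzero blocks. Their difference $[\,0\ \ \mathbf 1_n\otimes F\,]$ is annihilated by $\Phi$. □

Our algorithms need a quantitative form of Lemma 4. Call an integer $m$ *admissible* for $n$ if

$$m\le k,\qquad m<n\le km,\qquad \frac kn+\frac km\le2.$$

*Lemma 5:* Suppose $\mathcal C(n)$ holds and $m$ is admissible. If $\Phi V=0$, $V\ne0$ and $|U|\le m$, then

$$\|V_{U^c}\|_{2,1}>\frac{n-m}{\sqrt m}\|V_U\|_F.$$

*Proof:* We may assume that $U$ consists of the $m$ largest blocks. Put $\theta=\|V_U\|_F/\sqrt m$, so that every other block has norm at most $\theta$. Suppose that $\|V_{U^c}\|_{2,1}\le(n-m)\theta$. With $\alpha=k/(2n)$, define

$$p_i=\alpha+\frac k{2m}\quad(i\in U),\qquad p_i=\frac{\alpha\|V[i]\|_F}\theta\quad(i\notin U).$$

Then $0\le p_i\le1$ and $\sum_ip_i\le k$.

Lay half-open intervals of lengths $p_i$ consecutively, starting with those in $U$. Let $J$ index the intervals that meet a uniformly shifted copy of $\mathbb Z$. Then replace $J\cap U$ by a uniformly random subset of $U$ of the same size $j$. We obtain

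$$\Pr\{i\in J\}=p_i,\qquad |J|\le k,\qquad j\ge\lfloor k/2+\alpha m\rfloor\ge k/2,$$

where the last inequality uses $n\le km$.

Let $W[i]=\theta V[i]/\|V[i]\|_F$ for $i\in J\setminus U$, and let $W$ be zero elsewhere. Set

$$A_1=\frac k{2j}V_{J\cap U},\qquad A_2=\Big(1-\frac k{2j}\Big)V_{J\cap U}+W.$$

Applying (6) to $A_1+A_2$ and $A_1-A_2$ gives

$$4\,\mathbb E\langle A_1,EA_2\rangle\le\mathbb E\|A_1+A_2\|_F^2=\theta^2\sum_ip_i\le k\theta^2. \tag{7}$$

Given $(j,W)$, the mean of $V_{J\cap U}$ is $(j/m)V_U$. The quadratic form of $E$ is convex on matrices supported in $U$, and $1-k/(2j)\ge0$. Jensen's inequality therefore gives

$$\mathbb E[\langle A_1,EA_2\rangle\mid j,W]\ge\frac k{2m}\Big\langle V_U,\,E\Big(\frac{2j-k}{2m}V_U+W\Big)\Big\rangle.$$

Now $\mathbb E\frac{2j-k}{2m}=\alpha$ and $\mathbb EW=\alpha V_{U^c}$. Hence

$$\mathbb E\langle A_1,EA_2\rangle\ge\frac{k\alpha}{2m}\langle V_U,EV\rangle=\frac{k^2\lambda\theta^2}{4n}.$$

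Together with (7), this gives $\lambda\le n/k$, contradicting (5). □

*Corollary 1:* Under the assumptions of Lemma 5, if $0\le\omega_i\le n/m$ and $\sum_i\omega_i\le n$, then

$$\sum_i\omega_i\|V[i]\|_F<\|V\|_{2,1}.$$

*Proof:* Let $U$ index the $m$ largest blocks. The left side is at most $(n/m)\|V_U\|_{2,1}$. Apply Lemma 5 and $\|V_U\|_{2,1}\le\sqrt m\|V_U\|_F$. □

*Remark 1:* For $d=1$ and $n=2m$, Corollary 1 is the null space property obtained by Zhang and Li [7]. Averaging over sparse vectors goes back to the polytope argument of Cai and Zhang [6].

We now turn to reconstruction under (3), with $n=K+b=2K-a$. We regard $\pi\in[0,1]^L$ as a fractional estimate of the support. Define

$$\Delta(\pi)=a-\pi(\Lambda)+\pi(\Lambda^c),\qquad \omega_i=\begin{cases}2-\pi_i,&i\in\Lambda,\\ \pi_i,&i\notin\Lambda,\end{cases} \tag{8}$$

so that $\sum_i\omega_i=n+\Delta(\pi)$. Suppose $X'$ is supported in $\Lambda$ and $\|X'+H\|_\pi\le\|X'\|_\pi$. The triangle inequality gives

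$$\|H_{\Lambda^c}\|_\pi\le\|H_\Lambda\|_\pi,\quad\text{equivalently}\quad\|H\|_{2,1}\le\sum_i\omega_i\|H[i]\|_F. \tag{9}$$

In view of Corollary 1, the task is to find weights with $\Delta(\pi)\le0$. Algorithm 1 obtains them from the rank of $Y$. Its weights are a block version of Lewis weights [14], and it also draws on reweighting [15] and recovery with partially known support [16]. The absolute constant $C_0$ is fixed in the proof of Theorem 3.

**Algorithm 1** Reweighted determinant maximization

Input: $Y$, $\Phi$, $K$ and $r$.

Initialize: let $Y_0$ consist of $r$ independent columns of $Y$, and set $\pi=0$.

Repeat $\lceil\log_2K\rceil+1$ times:

1. Find $(Z,B)$ maximizing $\log\det B$ subject to $B=B^T\succ0$, $\Phi Z=Y_0B$ and $\|Z\|_\pi\le r$.
2. Replace each $\pi_i$ by $\frac ar(1-\pi_i)\|Z[i]\|_F$.
3. For each set $T$ of at most $C_0$ blocks, let $\pi'$ equal $1$ on $T$ and $\pi$ elsewhere. Minimize $\|\hat X\|_{\pi'}$ subject to $\Phi\hat X=Y$. If $\hat X$ is block $K$-joint sparse, output it and stop.

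Step 1 need not find the correct support. The next lemma shows that it nevertheless puts little weight outside that support. Its proof is in the Appendix.

*Lemma 6:* There is an absolute constant $C_1$ with the following property. Suppose (3) holds, $K\ge100$, $\pi\in[0,1)^L$ and $\sum_i\pi_i\le a$. Let $\Phi H=0$ and $\tau=\|H_{\Lambda^c}\|_\pi$, and assume that

$$\tau\le\|H_\Lambda\|_\pi,\qquad \|(Hz)_{\Lambda^c}\|_\pi\le\sqrt\tau\,\|z\|_2\quad\text{for all }z. \tag{10}$$

(a) If $a\le K/10$, then $\tau\le C_1d\,(1+\Delta(\pi)^2/K)$.

(b) If $d=1$, $r\le(K-3)/2$ and $\pi=0$, then $\tau\le C_1$.

*Theorem 3:* There is an absolute constant $c>0$ such that the following holds. Suppose (3) holds and either

(a) $r\le cKd$, or

(b) $d=1$ and $r\le(K-3)/2$.

Then Algorithm 1 reconstructs every block $K$-joint sparse matrix of rank at least $r$.

*Proof:* Take $c=\min\{1/10,1/(8C_1)\}$ and $C_0=\max\{100,\lceil8C_1+2\rceil\}$. By Theorem 1, any output is correct. It remains to show that there is an output.

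Since $\delta_{K+1}<1$, the matrices $X$ and $Y$ have equal rank, so $Y_0$ exists. Write $Y_0=\Phi X_0$, where $X_0$ consists of the corresponding columns of $X$.

Consider a round that starts with all $\pi_i<1$. A maximizer in step 1 exists by compactness. Rescaling shows that

$$\|Z\|_\pi=r\le\|X_0B\|_\pi. \tag{11}$$

For an invertible $Q$, the polar decomposition gives an orthogonal $O$ such that $BQO$ is symmetric positive definite. After rescaling, $(ZQO,BQO)$ is feasible. Hence

$$\log|\det Q|\le r\log(\|ZQ\|_\pi/r),$$

with equality at $Q=I$. Differentiating there gives

$$\sum_i(1-\pi_i)\frac{Z[i]^TZ[i]}{\|Z[i]\|_F}=I_r. \tag{12}$$

Each summand is at most $I_r$ and has rank at most $d$, so its trace is at most $d$. The updated weights therefore sum to $a$ and are at most $ad/r<1$. In particular, every round is well defined.

Put $H=Z-X_0B$ and $\tau=\|H_{\Lambda^c}\|_\pi=\|Z_{\Lambda^c}\|_\pi$. Then $\Phi H=0$. The first inequality in (10) follows from (9) and (11). The second follows from (12) and the Cauchy–Schwarz inequality. The updated weights satisfy

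$$0\le\Delta_{\rm new}=2a\tau/r\le\min\{2a,\,2\tau/d\}. \tag{13}$$

If $K\le C_0$, step 3 tries $T=\Lambda$. Every minimizer for this choice is supported in $\Lambda$, so there is an output. Assume now that $K>C_0$.

In case (b), Lemma 6 and (13) give $\Delta\le2C_1$ after the first round. In case (a), we always have $0\le\Delta\le2a\le2cK$, so

$$\Delta_{\rm new}\le2C_1(1+\Delta^2/K)\le2C_1+\Delta/2.$$

In both cases, some round reaches $\Delta\le4C_1+1\le C_0/2$.

In that round, let $T$ consist of the $C_0$ indices in $\Lambda$ with the smallest weights. Their average weight is at most $a/K\le1/2$. Thus $\Delta(\pi')\le\Delta-C_0/2\le0$.

Both cases give $n\ge(3K+5)/2$, so $m=\lfloor n/2\rfloor$ is at least $3k/4$ and is admissible. The numbers $\omega_i$ associated with $\pi'$ in (8) are at most $2\le n/m$, and their sum is at most $n$. By Corollary 1, (9) forces $\hat X=X$. □

Our second algorithm applies at every rank. Its test is a block version of the search for sparse vectors in a subspace used in [17], [18].

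**Algorithm 2** Support certification

Input: $Y$, $\Phi$ and $b$. Initialize: $T=\emptyset$.

1. Search for a block $j\notin T$, a coordinate $l$ in that block, and a vector $z$ with
$$z_l=1,\qquad\Phi z\in\operatorname{range}(Y),\qquad\|z_{(T\cup\{j\})^c}\|_{2,1}\le\sqrt{2b}.$$
If they exist, add $j$ to $T$ and repeat this step.
2. Output a minimizer of $\|\hat X_{T^c}\|_{2,1}$ subject to $\Phi\hat X=Y$.

*Theorem 4:* If (4) holds, Algorithm 2 reconstructs every block $K$-joint sparse matrix of rank at least $r$.

*Proof:* Take $n=k+\lceil\sqrt{2kb}\,\rceil$. Since $b\le k-1$, we have $n\le k^2$, so $m=k$ is admissible. Lemma 5 gives

$$\|V_{U^c}\|_{2,1}>\sqrt{2b}\,\|V_U\|_F\qquad(\Phi V=0,\ V\ne0,\ |U|\le k). \tag{14}$$

First, $T\subseteq\Lambda$ throughout. Otherwise, consider the first selected $j\notin\Lambda$, and write $\Phi z=Yx$. The null vector $v=z-Xx$ has $v_l=1$ and $\|v_{(\Lambda\cup\{j\})^c}\|_{2,1}\le\sqrt{2b}$, contradicting (14).

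Next, step 1 cannot stop while $S=\Lambda\setminus T$ has size $s>2b$. Indeed,

$$\operatorname{rank}X_S\ge r-d(K-s)>d(s-b).$$

The orthogonal projector $\Pi$ onto the range of $X_S$ therefore has a diagonal entry $\Pi_{ll}\ge1-b/s$, in some block $j\in S$. Choose $z$ in the range of $X$ with $z_S=\Pi e_l/\Pi_{ll}$. Then $z_l=1$ and

$$\|z_{S\setminus\{j\}}\|_{2,1}^2\le s\Big(\frac1{\Pi_{ll}}-1\Big)\le\frac{sb}{s-b}\le2b.$$

So $z$ passes the test.

At termination, $|S|\le2b$. The error $H=\hat X-X$ then satisfies

$$\|H_{\Lambda^c}\|_{2,1}\le\|H_S\|_{2,1}\le\sqrt{2b}\,\|H_\Lambda\|_F.$$

By (14), $H=0$. □

For $b\ll K$, condition (4) asks for $1-\delta_{K+1}$ of about $\sqrt{8b/K}$, whereas (3) asks for at most $2b/K$. We relate this gap to the following problem.

*Planted sparse vector problem with parameter $\varepsilon$:* Let $u\in\mathbb R^D$ be an arbitrary nonzero vector with at most $\lceil D^{1/2+\varepsilon}\rceil$ nonzero entries. Let $G$ be a standard Gaussian $D\times\lfloor D/\ln D\rfloor$ matrix. Given the orthogonal projector onto $\mathcal W=\operatorname{span}(u)+\operatorname{range}(G)$, find a nonzero multiple of $u$ with probability $1-o(1)$.

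At this dimension, the known convex and spectral methods stop at sparsity $\sqrt D$, up to logarithmic factors, and [19] gives matching lower bounds for low-degree polynomial methods (see also [18]). Lattice methods go further for discrete entries [20], but do not cover arbitrary real entries.

*Theorem 5:* Fix $d\ge1$ and $\frac{d+2}{2d+2}<\beta<1$. Suppose an efficient algorithm reconstructs every block $K$-joint sparse matrix of rank $r$ whenever $K/b$ is sufficiently large and

$$\delta_{K+1}\le1-(b/K)^\beta. \tag{15}$$

Then, for some $\varepsilon>0$, the planted sparse vector problem has an efficient randomized algorithm.

*Proof:* Choose $0<\varepsilon<1/4$ such that

$$\beta\Big(1-\frac{1+2\varepsilon}{d+2}\Big)>\frac12+\varepsilon. \tag{16}$$

Put $b=\lceil D^{1/2+\varepsilon}\rceil$, $a=\lfloor Db^{d/(d+2)}\rfloor$, $K=a+b$ and $L=D+a$. Below, $c'$ denotes positive constants depending only on $d$.

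By Lemma 3 with block length one and $A=D$, we may assume that

$$\|g_\Gamma\|_2^2\ge c'\|g\|_2^2\qquad(g\in\operatorname{range}G,\ |\Gamma|\ge D/4). \tag{17}$$

In particular, the only $b$-sparse vectors in $\mathcal W$ are multiples of $u$, so a correct answer can be recognized. We run the following construction for every coordinate $i$, stopping each call at its time bound. It suffices to analyze a coordinate at which $|u_i|$ is largest. Scale $u$ so that $u_i=1$.

Compute $\mathcal N=\{v\in\mathcal W:v_i=0\}$ and some $w\in\mathcal W$ with $w_i=1$. Write $v\in\mathcal N$ as $tu+g$ with $g\in\operatorname{range}G$. Then $|t|=|g_i|$, so $\|v\|_2\le2\sqrt b\,\|g\|_2$. By (17),

$$\|v_\Gamma\|_2^2\ge\frac{c'}b\|v\|_2^2\qquad\text{if }|\Gamma\setminus\operatorname{supp}u|\ge D/4. \tag{18}$$

Apply Lemma 3 again, with $A=a$, in an orthonormal basis of $\mathcal N$. After normalization, this gives a random linear map $\Psi:\mathcal N\to\mathbb R^{ad}$ of norm one such that, with probability $1-o(1)$,

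$$\|(\Psi v)_\Gamma\|_2^2\ge\frac{c'}b\|v\|_2^2\qquad\text{if }|\Gamma|\ge D/4. \tag{19}$$

Let $\iota v=v\otimes e_1\in\mathbb R^{Dd}$. Choose $\Phi$ with orthonormal rows and

$$\ker\Phi=\{(\iota v,\Psi v):v\in\mathcal N\}.$$

A set $J$ of $K+1$ blocks omits $D-b-1$ blocks. For large $D$, it therefore omits at least $D/4$ of the first $D$ blocks outside $\operatorname{supp}u$, or at least $D/4$ of the last $a$ blocks. By (18) and (19), every unit null vector $z$ has $\|z_{J^c}\|_2^2\ge c'/b$.

For $x$ supported in $J$, it follows that $\langle x,z\rangle^2\le(1-c'/b)\|x\|_2^2$. Hence

$$\frac{c'}b\|x\|_2^2\le\|\Phi x\|_2^2\le\|x\|_2^2.$$

By (16), $(b/K)^\beta=o(1/b)$. Thus (15) holds for large $D$.

Finally, since $u-w\in\mathcal N$, the computable matrix

$$Y=\Phi\begin{bmatrix}\iota w&0\\0&I_{ad}\end{bmatrix}$$

equals $\Phi X$ for

$$X=\begin{bmatrix}\iota u&0\\\Psi(u-w)&I_{ad}\end{bmatrix}.$$

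This $X$ is block $K$-joint sparse and has rank $r=ad+1$, so $a$ and $b$ have their usual meaning. The assumed algorithm returns $X$, which reveals $u$. □

*Remark 2:* Fixing one coordinate to obtain a sparse regression problem also underlies the hardness results of [21], [22]. Here the additional measurement vectors produce a restricted isometry of order $K+1$. For large $K/b$, (15) implies (3), so these instances lie inside the uniqueness region.

## IV. CONCLUSION

For every block length, sparsity and rank, (3) is the optimal bound on $\delta_{K+1}$ for uniqueness. It is attained efficiently when $r\le cKd$, and for $d=1$ when $r\le(K-3)/2$. Near full rank, $1-\delta_{K+1}$ of order $(b/K)^{1/2}$ suffices for efficient recovery. If the planted sparse vector problem is hard for every $\varepsilon>0$, the best efficient exponent lies between $1/2$ and $1/2+1/(2d+2)$, whereas the uniqueness exponent is $1$.

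Our constant $c$ is very small and $C_0$ is very large, so Algorithm 1 establishes polynomial complexity rather than a practical running time. The efficient threshold at intermediate ranks, the exact exponent for fixed $d$, and stability under noise remain open.

## APPENDIX

## PROOF OF LEMMA 6

We may assume that $\tau>0$. Put $n=2K-a$ and $\nu_i=\|H[i]\|_F$.

*Proof of (a):* Write $\Delta=\Delta(\pi)\ge0$ and $h=\sum_{i\in\Lambda}\nu_i\ge\tau$. Since $K\ge100$ and $1.9K\le n\le2K$, both $m=K$ and $m=\lfloor2n/5\rfloor$ are admissible. In particular, Corollary 1 allows weights up to $5/2$.

We first bound $H_\Lambda$. Let $\Phi V=0$, let $U$ index the $K$ largest blocks of $V$, and put $\theta=\|V_U\|_F/\sqrt K$. The difference $\|V\|_{2,1}-\|V_{\Lambda^c}\|_\pi$ is a sum of block norms with weights in $[0,1]$ totaling at most $K+a$. It is therefore at most $\|V_U\|_{2,1}+a\theta$. Lemma 5 with $m=K$ gives

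$$\|V_{\Lambda^c}\|_\pi\ge(b-a)\theta\ge\frac{\sqrt K}2\|V_\Lambda\|_F.$$

Applying this to $V=H$ and to $V=Hz$, and using (10), we get

$$\|H_\Lambda\|_F\le\frac{2h}{\sqrt K},\qquad\|H_\Lambda\|^2\le\frac{4\tau}K. \tag{20}$$

Next we find a change of columns that makes the block norms uneven. For $i\in\Lambda$, put $M_i=H[i]^TH[i]/\nu_i$. Let $P_i$ be the spectral projector of $H[i]^TH[i]$ for eigenvalues at least $\mu=h^2/(4K^2d)$. The omitted eigenvalues sum to at most $\min\{\nu_i^2,d\mu\}\le\nu_i\sqrt{d\mu}$. Together with (20), this gives

$$\sum_{i\in\Lambda}\langle P_i,M_i\rangle\ge h-K\sqrt{d\mu}=\frac h2,\qquad\Big\|\sum_{i\in\Lambda}P_i\Big\|\le\frac{\|H_\Lambda\|^2}\mu\le\frac{16Kd}\tau.$$

For independent uniform signs, $\mathbb E|\sum_{i\in\Lambda}\xi_i\nu_i|\le\|H_\Lambda\|_F$. By Lemma 1, some choice of signs therefore satisfies

$$\Big\|\sum_{i\in\Lambda}\xi_iM_i\Big\|_*-\Big|\sum_{i\in\Lambda}\xi_i\nu_i\Big|\ge\frac h{14}\sqrt{\frac\tau{Kd}}-\frac{2h}{\sqrt K}.$$

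Let $\Sigma_0$ be the matrix sign of $\sum_{i\in\Lambda}\xi_iM_i$. For every block, put $s_i=\langle\Sigma_0,H[i]^TH[i]\rangle/\nu_i^2\in[-1,1]$. Let $\bar s$ be a median of $(s_i)_{i\in\Lambda}$, and set

$$\Sigma=\tfrac12(\Sigma_0-\bar sI),\qquad t_i=\tfrac12(s_i-\bar s).$$

Then $\|\Sigma\|\le1$, $|t_i|\le1$, and

$$\Theta:=\sum_{i\in\Lambda}\nu_i|t_i|\ge\sum_{i\in\Lambda}\xi_i\nu_it_i\ge\frac h{28}\sqrt{\frac\tau{Kd}}-\frac h{\sqrt K}. \tag{21}$$

It remains to bound $\Theta$ from above. Since zero is a median of $(t_i)_{i\in\Lambda}$, there are $\eta_i\in[-1,1]$, zero outside $\Lambda$, with $\sum_i\eta_i=0$ and $\eta_it_i=|t_i|$ on $\Lambda$.

The matrices $H(I\pm\Sigma/4)^{1/2}$ are annihilated by $\Phi$ and have block norms $\nu_i^\pm=\nu_i\sqrt{1\pm t_i/4}$. Apply Corollary 1 to them with weights $\frac n{n+\Delta}(\omega_i\pm\eta_i/2)$, where $\omega$ is given by (8). This yields

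$$\sum_i\Big(\omega_i-1\pm\frac{\eta_i}2\Big)\nu_i^\pm\le\frac\Delta n\sum_i\nu_i^\pm. \tag{22}$$

Elementary bounds on the square root give

$$\nu_i\Big(1-\frac{|t_i|}{32}\Big)\le\frac{\nu_i^++\nu_i^-}2\le\nu_i\quad\text{for all }i,\qquad \eta_i\frac{\nu_i^+-\nu_i^-}2\ge\frac{\nu_i|t_i|}8\quad\text{for }i\in\Lambda.$$

The coefficient $\omega_i-1$ equals $1-\pi_i$ on $\Lambda$ and $-(1-\pi_i)$ elsewhere. Averaging the two inequalities (22) therefore gives

$$\|H_\Lambda\|_\pi-\tau-\frac\Theta{32}+\frac\Theta{16}\le\frac\Delta n\|H\|_{2,1}.$$

By (10), $\Theta\le32(\Delta/n)\|H\|_{2,1}$.

Corollary 1 with weights $5\pi_i/2$ gives $\sum_i\pi_i\nu_i\le\frac25\|H\|_{2,1}$. Hence $\|H\|_{2,1}\le h+\tau+\frac25\|H\|_{2,1}$, so $\|H\|_{2,1}\le10h/3$ and $\Theta\le64h\Delta/K$. Comparing with (21), we conclude that

$$\sqrt{\tau/d}\le28\,(1+64\Delta/\sqrt K),$$

which proves (a).

*Proof of (b):* Here $m=K$ and $m=\lfloor n/2\rfloor\ge3K/4$ are admissible, and $b\ge K/2$. Multiply $H$ by $\sqrt K/\|H_\Lambda\|_F$, which is at most $K/\tau$, while keeping $\tau$ at its original value. The rescaled matrix and its row norms satisfy

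$$\sum_{i\in\Lambda}\nu_i^2=K,\qquad\sum_{i\notin\Lambda}\nu_i\le\sum_{i\in\Lambda}\nu_i\le K,\qquad\|(Hz)_{\Lambda^c}\|_1\le\frac K{\sqrt\tau}\|z\|_2.$$

Lemma 5 with $m=K$ then gives $\|H_\Lambda\|^2\le4K/\tau$.

Let $g$ be a standard Gaussian vector and $v=Hg$. Define

$$\Lambda_1=\{i\in\Lambda:\nu_i\ge0.01\},\qquad U=\{i\in\Lambda_1:|v_i|>\nu_i/3\}.$$

The correlation matrix of $(v_i/\nu_i)_{i\in\Lambda_1}$ has norm at most $4\cdot10^4K/\tau$. A standard Gaussian variable $\zeta$ satisfies

$$\Pr\{|\zeta|>\tfrac13\}<0.74,\quad\mathbb E|\zeta|<0.8,\quad\mathbb E\big[|\zeta|\mathbf 1_{|\zeta|\le1/3}\big]<0.044,\quad\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|\le1/3}\big]<0.01.$$

Thus $\mathbb E\|v_U\|_2^2\ge0.989K$. By Lemma 2 and Chebyshev's inequality, $\Pr\{|U|>3K/4\}=O(1/\tau)$. All implied constants here are absolute.

When $|U|\le3K/4$, Lemma 5 with $m=\lfloor n/2\rfloor$ gives $\|v_{U^c}\|_1^2\ge\frac{3K}4\|v_U\|_2^2$. We handle the exceptional event by the Cauchy–Schwarz inequality and $\mathbb E\|v_\Lambda\|_2^4\le3K^2$. This yields

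$$\mathbb E\|v_{U^c}\|_1^2\ge\big(0.741-O(\tau^{-1/2})\big)K^2. \tag{23}$$

For an upper bound, split $U^c$ into $\Lambda^c$, $\Lambda\setminus\Lambda_1$ and $\Lambda_1\setminus U$. Apply the first part of Lemma 2 to the first set, the triangle inequality in $L^2$ to the second, and the second part of Lemma 2 to the third. We obtain

$$\big(\mathbb E\|v_{U^c}\|_1^2\big)^{1/2}\le\big(0.8+0.01+0.044+O(\tau^{-1/2})\big)K. \tag{24}$$

Since $0.854^2<0.73$, inequalities (23) and (24) are incompatible once $\tau$ exceeds an absolute constant. This proves (b). □
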